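# When Points Are Free: Exact and Approximate Optimality of Winner-Take-All Among Ordinal Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A site that pays in virtual points can make its rewards as large as it likes, but may not want all the contributions that large rewards attract. Ghosh and Hummel showed that a "best contribution" mechanism implements the site owner's optimal symmetric outcome when agents have identical costs and make no effort choice. Outside that case the optimum can be out of reach. Which mechanism should the owner then use? We compare the symmetric equilibria of *ordinal* mechanisms. These see the true ranking of the contributions but not their qualities, and pay nonnegative rewards that never rise with a worse rank or an additional rival.

We show that winner-take-all is optimal, allowing the limit of large prizes, for every continuous objective that is nondecreasing in quality, however it values the number of contributions. This holds in two settings: when quality is determined by ability, with any joint distribution of costs and atomless abilities; and when agents choose effort, under single crossing and a common entry cost. In both, any equilibrium with less than full participation is matched by a winner-take-all equilibrium with equally many, stochastically better contributions. Exact optimality can fail when effort and private entry costs are both present. For a Poisson population with general multidimensional types, however, a winner-take-all contest with at most $s$ more expected contributions clears every quality bar with at least $1-e^{-s}$ times the original probability. This factor is tight.

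## 1 Introduction

Online Q&A forums commonly reward the best answer to a question with virtual points. Points cost the site nothing, so the usual constraint of contest design, a prize budget, is absent. A different constraint takes its place. Every answer must be read and judged, and rewards that draw in a busy expert also draw in users who have little to say and plenty of time. The site would like to choose *who* contributes, but usually all it can do is compare the answers it receives.

Ghosh and Hummel [8] modeled this situation with costless rewards, endogenous entry, and a designer whose utility need not increase with the number of contributions. If all agents have the same cost and quality is determined by ability, a best contribution mechanism implements the designer's favorite symmetric outcome. As they point out, so do many other mechanisms. If agents also choose effort, a best contribution mechanism with an accurate ranking no longer implements that outcome.

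This leaves open whether rewarding only the best answer is the right structure when the choice of structure matters. A second prize might bring in an expert who fears a stronger rival, or encourage effort from an agent who is unlikely to win. Under a budget both effects are real, and the optimal prizes depend on the objective, the costs and the type distribution [9, 12]. Is the same true when points are free?

**Our Contributions.** We study symmetric equilibria of *ordinal* mechanisms (§2). These observe the true ranking and pay nonnegative rewards that do not rise with a worse rank or an extra rival. They include all rank-order contests, prizes that shrink as more agents enter, and, for a Poisson population, mechanisms in which contributors also send messages.

We first suppose that quality is determined by ability, and allow costs to be correlated with ability in any way (§3). Take any equilibrium of any ordinal mechanism with less than full participation. We prove that some winner-take-all contest induces the same distribution of the number of contributions, with first-order stochastically better qualities. Full participation is approached as the prize grows. One family of mechanisms, with one parameter, is therefore optimal for every objective and every type distribution. If types have a positive density and participation is interior, every rank-order contest with a positive second prize is *strictly* dominated.

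We next let agents choose effort, under a single-crossing condition (§4). At equal participation, winner-take-all attracts a stochastically abler pool of contributors, whatever the entry costs. With a common entry cost, as in [8], it also elicits stochastically better contributions, and so is again optimal for every objective. This includes convex effort costs, for which a budget can make several prizes optimal. With private entry costs, a winner-take-all equilibrium with twice the participation has at least as many expected contributions above every quality level.

Finally, we drop single crossing and allow each type its own production and cost functions (§5). For a Poisson population, the result takes the following form for rank-order contests. Delete every prize but the first, and multiply the first by $K\ge 1$. The expected number of contributions rises by at most $\ln K$. For every quality level, the probability that the best contribution exceeds it is at least $1-1/K$ times what it was. We show that this tradeoff cannot be improved.

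### 1.1 Related Work

The closest work, after [8], is that of Ghosh and Kleinberg [9], who study the agents of our §3 under a prize budget, with objectives that increase in participation. Their optimal contest depends on the objective, and they prove that winner-take-all is a 3-approximation for the quality of the best entry. Their proof uses a stochastic comparison between equilibria and sub-equilibria of the winner-take-all contest. We compare different mechanisms at equal participation, and obtain exact dominance.

Most work on prize design treats prizes as scarce. Moldovanu and Sela [12] and Olszewski and Siegel [15] show that the optimal number of prizes depends on the curvature of costs. Chawla, Hartline and Sivan [4] optimize the best submission. Ghosh and McAfee [10] study costly entry by identical agents under limits on rewards. Deng, Li, Li and Qi [6] show that winner-take-all is a dominant strategy for competing designers with budgets and weighted effort objectives. They use the fact that its expected reward crosses that of any other prize vector once, and the first part of our Lemma 3.1 is a version of this fact for a wider class of mechanisms. Selection into contests is studied in [1, 13], and in [16] the designer limits entry by admitting contestants whose ability ranking she knows. To our knowledge, none of this literature gives a dominance theorem at fixed participation, or a guarantee for general types like that of §5.

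The trade of a few extra participants for a simple mechanism is in the spirit of Bulow and Klemperer [3]. The substitution property used in §5 is familiar from discrete choice; see [2].

## 2 Model

We consider two kinds of population. A *fixed* population has $n\ge2$ agents, as in [8]. In a *Poisson* population the number of agents is Poisson with mean $n$, and so is the number of rivals that each agent faces [14]. Agents have private types $\theta$, drawn independently from a distribution $F$ on a compact metric space. The *mass* of a set of types is the expected number of agents in it.

*Actions.* An agent can stay out, for a payoff of $0$, or contribute with effort $e\in[0,1]$. A contribution has quality $q(\theta,e)$ and costs $\kappa(\theta,e)>0$. Her payoff is then her expected reward minus this cost. We assume throughout that:

- $q$ and $\kappa$ are continuous;
- for each $\theta$, the function $q(\theta,\cdot)$ is strictly increasing or constant;
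- the highest attainable quality $q(\theta,1)$ has an atomless distribution.

We refer to this as the model with *general types*. In two special cases a type is a pair $(a,k)$, where $a\in[0,1]$ is an ability with an atomless distribution and $k>0$ is an entry cost. The two may be correlated in any way.

1. *Homogeneous effort:* A contribution has quality $a$ and costs $k$.

2. *Endogenous effort:* A contribution has quality $q(a,e)$, nondecreasing in $a$, and costs $k+c(e)$, where $c$ is strictly increasing and $c(0)=0$. Let $C(z,a)=\min\{c(e):q(a,e)\ge z\}$, with $\min\emptyset=\infty$. We assume *single crossing*: for $a'<a$ and $y<z\le q(a',1)$,
$$C(z,a)-C(y,a)\le C(z,a')-C(y,a'),\tag{SC}$$
with strict inequality unless the right side is zero.

Single crossing holds for $q=ae$ with convex $c$, for $q=a+e$ with strictly convex $c$, and for $q=a$. In [8] all agents have the same entry cost. Agents there may also rate contributions, an option we return to in §6.

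**Mechanisms.** Contributions are ranked by quality, with ties broken uniformly at random. The mechanism sees only the resulting strict order. In a Poisson population we also allow each contributor to attach a message from a set chosen by the designer, such as a claim about her quality or a choice from a menu of prizes. In a fixed population there are no messages.

**Definition 2.1.** *An ordinal mechanism gives each contributor a bounded, nonnegative expected reward that depends on her rank, the number of contributions, and their messages listed in rank order. Her reward does not fall when*

- *(O1) she exchanges places with the contribution just above hers, or*
- *(O2) a contribution ranked below hers is removed.*

A *rank-order contest* pays $p_j$ for rank $j$, where $p_1\ge p_2\ge\dots\ge0$. The best contribution mechanism $\mathcal M_B(p_B,p_C)$ pays $p_B$ for the first rank and $p_C$ for all others. The *winner-take-all* contest is $\mathcal W(P)=\mathcal M_B(P,0)$.

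**Solution Concept.** An *equilibrium* is a symmetric Bayes-Nash equilibrium, possibly mixed, in which almost every type plays a best response. Let $\mu(S)$ be the expected number of contributions with quality in $S$. We write
$$G(z)=\mu((z,\infty)),\qquad \lambda=\mu(\mathbb R),$$
and call $\lambda\in[0,n]$ the *participation*. The number of contributions is binomial or Poisson with mean $\lambda$. Given that number, the qualities are independent draws from $\mu/\lambda$.

**Mechanism Designer's Objective.** As in [8], the designer's utility is a function $V(m,q^1,\dots,q^m)$ of the number of contributions and their ordered qualities. It is continuous and nondecreasing in the qualities, and need not be monotone in $m$. For a Poisson population we assume that $|V|$ grows at most polynomially in $m$.

If two equilibria have the same participation and one has a pointwise larger $G$, then that one gives weakly higher $E[V]$ for every $V$. To see this, use the same number of contributions in both and couple their qualities by quantile.

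## 3 Homogeneous Effort

We begin in §3.1 with facts about equilibria that hold for general types and are used throughout. In §3.2 we apply them to the homogeneous effort model.

### 3.1 Equilibrium Analysis

Let
$$w(u)=\begin{cases}(1-u/n)^{n-1}&\text{for a fixed population,}\\ e^{-u}&\text{for a Poisson population.}\end{cases}$$
This is the probability of ranking first when a mass $u$ of contributions is better than one's own. The following lemma reduces any equilibrium to a reward curve, and shows that no such curve decays at a faster relative rate than $w$.

**Lemma 3.1** (Reward curves). *Fix an equilibrium of an ordinal mechanism. There is a continuous nonincreasing function $R:[0,\lambda]\to[0,\infty)$ with the following properties, where $r(z)=R(G(z))$.*

1. *The ratio $\rho(u)=R(u)/w(u)$ is nondecreasing wherever $w(u)>0$.*
2. *Almost every type acts optimally in the decision problem in which quality $z$ earns $r(z)$.*
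3. *$R$ is constant on $[G(z),G(z-)]$ for every $z$. Hence $r$ is continuous and nondecreasing.*

*For $\mathcal W(P)$ with $P>0$, we have $R=Pw$, and $G$ is continuous.*

*Proof.* Give each contribution an independent uniform tie-breaker $t\in[0,1]$. Define the *standing* of a contribution of quality $z$ as $G(z)+t\mu(\{z\})$. The standings of equilibrium contributions are distributed according to Lebesgue measure on $[0,\lambda]$, and almost surely a lower standing means a better rank. Let $R_b(u)$ be the expected reward at standing $u$ with message $b$. It is nonincreasing by (O1). We claim that
$$R_b(u')\ge R_b(u)\,\frac{w(u')}{w(u)}\qquad\text{for } u<u' \text{ with } w(u')>0.\tag{1}$$

In a Poisson population, remove all rivals with standings in $(u,u')$. By (O2) this does not lower the reward at $u$, and afterwards $u$ and $u'$ earn the same reward. The removed rivals are independent of the others, and there are none with probability $e^{-(u'-u)}$. Since rewards are nonnegative, (1) follows.

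In a fixed population, replace each rival in $(u,u')$ by an independent rival conditioned to be absent or to have standing above $u'$. Again the reward at $u$ does not fall, and becomes equal to the reward at $u'$. The new law of each rival has density at most $(n-u)/(n-u')$ with respect to the old. The joint density is therefore at most $w(u)/w(u')$, which gives (1).

Let $R=\sup_bR_b$. It is nonincreasing and satisfies (1), which proves part 1. These two properties make it continuous in the Poisson case. In the fixed case it is a polynomial.

No action of quality $z$ earns more than $r(z)$. Conversely, consider a type for which $q(\theta,1)$ is not an atom of $\mu$, as is true of almost every type. For each $e$, she can obtain a payoff arbitrarily close to $r(q(\theta,e))-\kappa(\theta,e)$. This is immediate if $q(\theta,e)$ is not an atom. Otherwise $q(\theta,e)<q(\theta,1)$, so she can approach this quality from above through non-atoms, and $G$ is right-continuous. This proves part 2. It also shows that almost every equilibrium contribution of quality $z$ earns exactly $r(z)$.

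A contribution at an atom $z$ earns at most the average of $R$ over $[G(z),G(z-)]$. This average can equal $R(G(z))$ only if $R$ is constant there, which proves part 3. Finally, $Pw$ is strictly decreasing, so $\mathcal W(P)$ has no atoms. □

We can read $\rho(u)$ as the single prize that would be worth the same as the mechanism to an agent of standing $u$. The next two lemmas are proved in the appendix.

**Lemma 3.2** (Existence and uniqueness). *The contest $\mathcal W(P)$ has an equilibrium for every $P\ge0$. Every $\lambda\in[0,n)$ is the participation of an equilibrium of some $\mathcal W(P)$. If the population is Poisson or $n\ge3$, all equilibria of a given $\mathcal W(P)$ have the same $G$.*

**Lemma 3.3** (Large prizes). *As $P\to\infty$, the designer's expected utility in equilibria of $\mathcal W(P)$ converges to her expected utility when every agent contributes with effort $1$.*

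From now on we compare an equilibrium of an ordinal mechanism $\mathcal M$ with an equilibrium of $\mathcal W(P)$, $P>0$. Quantities for $\mathcal W(P)$ carry a star, and $d=r^*-r$. We assume $\lambda>0$, since $\mathcal W(0)$ gives the empty outcome. As $w$ is strictly decreasing, for $\lambda<n$ we have
$$G^*(z)<G(z)\quad\Longrightarrow\quad d(z)>\big(P-\rho(G(z))\big)\,w(G(z)).\tag{2}$$

### 3.2 Optimality

**Theorem 3.1** (Dominance). *In the homogeneous effort model, if $\lambda<n$ and $\lambda^*\ge\lambda$, then $G^*(z)\ge G(z)$ for all $z$.*

*Proof.* Both $G$ and $G^*$ are continuous, since abilities are atomless. On an interval where $d>0$, every type that is willing to contribute under $\mathcal M$ strictly prefers to contribute under $\mathcal W(P)$. So $G^*-G$ is nonincreasing there. Likewise it is nondecreasing on an interval where $d<0$.

Suppose that $G^*-G$ is negative somewhere. It equals $\lambda^*-\lambda\ge0$ at $0$ and vanishes at $1$. So it is negative on some interval $(z',z'')$ and zero at both ends. We must have $d(z')\ge0$, since otherwise $G^*-G$ would be nondecreasing just to the right of $z'$. As $G^*(z')=G(z')$, this means $P\ge\rho(G(z'))$.

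By Lemma 3.1, $P\ge\rho(G(z))$ for all $z\ge z'$. Then (2) gives $d>0$ on $(z',z'')$. So $G^*-G$ is nonincreasing on this interval and cannot return to zero at $z''$, a contradiction. □

In words, suppose winner-take-all attracts as many agents overall but fewer good ones. Then it must be more attractive to some weaker agent. But it is then also more attractive to the stronger agents who were supposed to have left.

**Corollary 3.1** (Optimality). *Consider the homogeneous effort model with any type distribution. For every equilibrium of an ordinal mechanism with $\lambda<n$, there is a winner-take-all equilibrium that is at least as good for all objectives $V$ simultaneously. For every $V$, the supremum of $E[V]$ over equilibria of ordinal mechanisms equals its supremum over winner-take-all equilibria.*

*Proof.* If $\lambda<n$, use Lemma 3.2 to obtain $\lambda^*=\lambda$ and apply Theorem 3.1. An equilibrium with $\lambda=n$ is no better than having every agent contribute with effort $1$, so Lemma 3.3 covers it. □

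With identical costs, many mechanisms are optimal [8]. A spread in costs, however small, breaks the tie among rank-order contests.

**Theorem 3.2** (Strict dominance). *In the homogeneous effort model, suppose $F$ has a positive density $f$ on its support $[0,1]\times[\underline k,\bar k]$. Consider an equilibrium with $0<\lambda<n$ of a rank-order contest with $p_2>0$. A winner-take-all equilibrium with the same participation gives strictly higher $E[V]$ whenever $V$ is strictly increasing in the best quality.*

*Proof.* By Theorem 3.1, it suffices to show that $\mu^*\ne\mu$, since the designer then gains strictly conditional on $m=1$. In the fixed and Poisson cases respectively,
$$\rho(u)=\sum_{j=0}^{n-1}p_{j+1}\binom{n-1}{j}\Big(\frac{u}{n-u}\Big)^j\qquad\text{and}\qquad\rho(u)=\sum_{j\ge0}p_{j+1}\frac{u^j}{j!}.$$
Both are strictly increasing because $p_2>0$.

Since $r$ is continuous and $0<\lambda<n$, there is an open interval of abilities on which $\underline k<r(a)<\bar k$. There $\mu$ has density $n\int_{\underline k}^{r(a)}f(a,k)\,dk>0$, so $G$ is strictly decreasing. If $\mu^*=\mu$, comparing densities gives $r^*=r$ almost everywhere on this interval. That is, $\rho(G(a))=P$ there, which is impossible. □

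## 4 Endogenous Effort

When agents choose effort, a higher reward need not make entry more attractive, because it may be competed away. We therefore first ask who enters, and only then compare what they produce. Throughout this section we use the endogenous effort model and assume $\lambda<n$.

Let $A(a)$ be the mass of contributors with ability above $a$, and let
$$U(a)=\max_e\big[r(q(a,e))-c(e)\big].$$
Both functions are continuous. Type $(a,k)$ contributes if $k<U(a)$ and stays out if $k>U(a)$. Note that $U(a)\ge r(z)-C(z,a)$ for every $z$. If $e$ is optimal and yields quality $z$, then $c(e)=C(z,a)$ and equality holds.

**Lemma 4.1** (Sorting). *In any equilibrium of an ordinal mechanism, each ability $a\in[0,1]$ has a unique optimal effort $e(a)$. This effort is continuous in $a$, and $e(0)=0$. The quality $Q(a)=q(a,e(a))$ is continuous and nondecreasing, and*
$$G(Q(a))\le A(a)\le G(Q(a)-),\qquad r(Q(a))=R(A(a)).$$

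*Proof.* Let $a'<a$ have optimal qualities $z$ and $y$ respectively, and suppose $y<z$. Optimality gives
$$C(z,a')-C(y,a')\le r(z)-r(y)\le C(z,a)-C(y,a).$$
By (SC), $C(z,a)=C(y,a)$. Since $c$ is injective, the effort with which $a$ produces $y$ must produce at least $z$, a contradiction. So optimal qualities are ordered by ability.

It follows that every optimal quality $z$ of ability $a$ satisfies $G(z)\le A(a)\le G(z-)$. Lemma 3.1 then gives $r(z)=R(A(a))$. Any optimal effort thus solves $c(e)=R(A(a))-U(a)$, so it is unique and continuous in $a$. Ability $0$ earns $R(\lambda)$, the least possible reward, and so exerts no effort. □

We will track three differences between the two equilibria:
$$\delta(a)=U^*(a)-U(a),\qquad \xi(a)=Pw(A^*(a))-R(A(a)),\qquad B(a)=A^*(a)-A(a).$$
Here $\delta$ is the gain in utility and $\xi$ is the gain in reward. By Lemma 4.1, $\xi-\delta=c(e^*)-c(e)$ and $\delta(0)=\xi(0)$. As in the proof of Theorem 3.1,
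$$B\text{ is nonincreasing on intervals where }\delta>0,\text{ and nondecreasing on intervals where }\delta<0.\tag{3}$$
The next lemma says that, as ability rises, $\delta$ always moves toward $\xi$.

**Lemma 4.2.** *If $\delta(a)<\xi(a)$, then $\delta$ is strictly increasing near $a$. If $\delta(a)>\xi(a)$, it is strictly decreasing near $a$. Consequently:*

1. *If $\xi<0$ on $[0,a]$, then $\delta<0$ on $[0,a]$.*
2. *If $a'<a$, $\delta(a')\ge0$, and $\xi>0$ on $(a',a]$, then $\delta(a)>0$.*

*Proof.* Suppose $\delta(a)<\xi(a)$. Then $e^*(a)>e(a)$, and so $Q^*(a)>Q(a)$, since optimal effort is never wasted. For $a_1<a_2$ close enough to $a$, we have $z=Q^*(a_1)>y=Q(a_2)$ and $e^*(a_1)>0$. Optimality gives
$$U^*(a_2)-U^*(a_1)\ge C(z,a_1)-C(z,a_2),\qquad U(a_2)-U(a_1)\le C(y,a_1)-C(y,a_2).$$
Subtracting,
$$\delta(a_2)-\delta(a_1)\ge\big[C(z,a_1)-C(y,a_1)\big]-\big[C(z,a_2)-C(y,a_2)\big].$$
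The first bracket is positive, because an effort slightly below $e^*(a_1)$ still yields at least $y$. So the right side is positive by (SC). The case $\delta(a)>\xi(a)$ follows by exchanging the two equilibria.

If part 1 failed, $\delta$ would have a nonnegative maximum over $[0,a]$ at some point $b$. We have $b>0$, since $\delta(0)=\xi(0)<0$. But $\delta(b)>\xi(b)$, so $\delta$ is larger just to the left of $b$, a contradiction. If part 2 failed, $\delta$ would have a nonpositive minimum over $[a',a]$ at some $b>a'$. But $\delta(b)<\xi(b)$, so $\delta$ is smaller just to the left of $b$, again a contradiction. □

**Theorem 4.1** (Selection). *In the endogenous effort model with any distribution of entry costs, if $\lambda^*\ge\lambda$, then $A^*(a)\ge A(a)$ for all $a$.*

*Proof.* We have $B(0)\ge0$ and $B(1)=0$. Suppose the open set $O=\{B<0\}$ is nonempty, and let $a_0=\inf O$.

We first show that $\rho(A(a_0))\le P$. If not, then since $B\ge0$ on $[0,a_0]$,
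$$\xi(a)\le\big(P-\rho(A(a))\big)w(A(a))<0\qquad\text{for }a\le a_0.$$
By Lemma 4.2 and continuity, $\delta<0$ on $[0,a_0+\epsilon]$ for some $\epsilon>0$. By (3), $B\ge0$ on that interval, contradicting the choice of $a_0$.

Thus $\rho(A(a))\le P$ for $a\ge a_0$, which implies $\xi>0$ on $O$. Let $(a',a'')$ be a component of $O$, so that $B(a')=B(a'')=0$. By (3), $\delta(a')\ge0$. Lemma 4.2 then gives $\delta>0$ on $(a',a'')$. So $B$ is nonincreasing there and cannot return to zero, a contradiction. □

An abler pool could still produce worse contributions by working less. We now show that this can happen only at qualities where winner-take-all pays less.

**Lemma 4.3.** *If $\lambda^*\ge\lambda$ and $G^*(z)<G(z)$, then $d(z)<0$.*

*Proof.* We first claim that
$$y<y'\ \text{ and }\ G^*(y)<G(y')\quad\Longrightarrow\quad d(y')\le d(y).\tag{4}$$
If $y>Q^*(1)$, then $r^*$ is constant on $[y,y']$ and the claim is clear. So suppose $y\le Q^*(1)$. Since $G^*(y)<\lambda^*$, we have $y\ge Q^*(0)=Q(0)$. Since $G(y')>0$, we have $y'<Q(1)$. By continuity there are abilities $b^*$ and $b$ with $Q^*(b^*)=y$ and $Q(b)=y'$. Lemma 4.1, the continuity of $G^*$, and Theorem 4.1 give
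$$A(b)\ge G(y')>G^*(y)=A^*(b^*)\ge A(b^*).$$
Hence $b<b^*$. By optimality and (SC),
$$r^*(y')-r^*(y)\le C(y',b^*)-C(y,b^*)\le C(y',b)-C(y,b)\le r(y')-r(y),$$
which proves (4).

The set $\{G^*<G\}$ is open, since $G$ is lower semicontinuous. It is bounded below, since $\lambda^*\ge\lambda$. Let $z'$ be the left endpoint of the component containing $z$. By right-continuity, $G(z')$ and $G^*(z')$ have a common value $h$. Every point of the component has a neighborhood in which (4) applies to all pairs $y<y'$. So $d$ is nonincreasing on the component, and by continuity
$$d(z)\le d(z')=(P-\rho(h))\,w(h).$$
If $P\ge\rho(h)$, then (2) and $G(z)\le h$ would give $d(z)>(P-\rho(h))w(h)$. So $P<\rho(h)$, and $d(z)<0$. □

We can now prove optimality for the cost structure of [8].

**Theorem 4.2** (Optimality with effort). *In the endogenous effort model, suppose all agents have the same entry cost $k$. If $\lambda<n$ and $\lambda^*\ge\lambda$, then $G^*\ge G$ everywhere. Both conclusions of Corollary 3.1 therefore hold in this model.*

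*Proof.* Under $\mathcal M$ some agents stay out, although zero effort earns at least $R(\lambda)$. So $R(\lambda)\le k$. Under $\mathcal W(P)$ the contributors' standings fill $[0,\lambda^*]$, and each contributor earns at least $k$. Hence
$$R(\lambda)\le k\le Pw(\lambda^*)\le Pw(\lambda),$$
and $\rho\le P$ on all of $[0,\lambda]$. If $G^*(z)<G(z)$, then (2) gives $d(z)>0$, contradicting Lemma 4.3. The proof of Corollary 3.1 now applies unchanged. □

With private entry costs, additional participation buys dominance from the top of the ranking downward.

**Theorem 4.3** (Private entry costs). *In the endogenous effort model with any distribution of entry costs, if $\lambda^*\ge\lambda+s$ for some $s>0$, then*
$$G^*(z)\ge\min\{G(z),s\}\qquad\text{for all }z.$$
*In particular, $G^*\ge G$ if $\lambda^*\ge2\lambda$.*

*Proof.* The function $\xi$ cannot be negative everywhere. Otherwise Lemma 4.2 and (3) would make $B$ nondecreasing, whereas $B(0)\ge s>0=B(1)$. Let $a_0$ be the least ability with $\xi(a_0)\ge0$. Then $\delta<0$ on $[0,a_0)$, so $B(a_0)\ge s$. With $u=A(a_0)$,
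$$R(0)w(u)\le R(u)\le Pw(u+s)\le Pw(u)w(s).$$
The first inequality is Lemma 3.1, and the last holds for both forms of $w$. So $R(0)\le Pw(s)$. If $G^*(z)<G(z)$, Lemma 4.3 gives $Pw(G^*(z))<r(z)\le Pw(s)$, and hence $G^*(z)>s$. □

## 5 General Types

We now assume only the three conditions at the start of §2. One agent may produce a passable answer cheaply but be unable to improve it, while another needs a long time to get started and then does very well. The order of the contributors can change from one mechanism to another, so the sorting arguments of §4 are unavailable.

For a Poisson population, $1-e^{-G(z)}$ is the probability of receiving a contribution with quality above $z$. Recall that $R(0)$ is the reward for a contribution that is certain to rank first. For a rank-order contest it is $p_1$.

**Theorem 5.1** (General types). *Consider a Poisson population with general types, an equilibrium of an ordinal mechanism, and $s>0$. Every equilibrium of $\mathcal W(e^sR(0))$ satisfies $\lambda^*\le\lambda+s$ and*
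$$1-e^{-G^*(z)}\ \ge\ (1-e^{-s})\big(1-e^{-G(z)}\big)\qquad\text{for all }z.\tag{5}$$
*Inequality (5) also holds for every winner-take-all equilibrium with $\lambda^*\ge\lambda+s$.*

*Proof.* For now let $P>0$ be arbitrary. Fix an interval $[\underline z,\bar z]$ whose interior contains all feasible qualities, and let $S_\ell=\{z\in[\underline z,\bar z]:d(z)\ge\ell\}$. We bound $(\mu^*-\mu)(S_\ell)$ from both sides.

*A lower bound.* Assign $d=0$ to staying out. If a type chooses $z$ under $\mathcal M$ and $z^*$ under $\mathcal W(P)$, adding her two optimality conditions gives
$$d(z^*)\ge d(z).\tag{6}$$
So for $\ell>0$ no agent leaves $S_\ell$ when we pass to $\mathcal W(P)$. Likewise, no agent moves into the set $\{d<0\}$. Therefore
$$(\mu^*-\mu)(S_\ell)\ge0\quad\text{for }\ell>0,\qquad(\mu^*-\mu)(S_0)\ge\lambda^*-\lambda.\tag{7}$$

*An upper bound.* Since $\lambda>0$ and costs are positive, $R(0)>0$. By Lemma 3.1, $r>0$ everywhere. For $\ell\ge0$ define
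$$f=\ln r^*-\ln(r+\ell).$$
This function is continuous and of bounded variation, and $S_\ell=\{f\ge0\}$. The Stieltjes measure of $\ln r^*=\ln P-G^*$ is $\mu^*$. For $y<y'$, Lemma 3.1 gives $r(y')\le r(y)e^{\mu((y,y'])}$, and the same bound follows for $r+\ell$. Thus the Stieltjes measure of $f$ satisfies $\mathrm df\ge\mu^*-\mu$.

For continuous $\phi$, the chain rule gives $\int_{\underline z}^y\phi(f)\,\mathrm df=\int_{f(\underline z)}^{f(y)}\phi(t)\,\mathrm dt$. By bounded convergence this also holds when $\phi$ is the indicator of $[0,\infty)$. Writing $x^+=\max\{x,0\}$, we obtain
$$(\mu^*-\mu)\big(S_\ell\cap[\underline z,y]\big)\le f(y)^+-f(\underline z)^+.\tag{8}$$

*Participation.* Take $\ell=0$ and $y=\bar z$ in (8). Together with (7), this gives
$$\lambda^*-\lambda\le\big(\ln(P/R(0))\big)^+.\tag{9}$$

*Quality.* Suppose $P\ge R(0)$, fix $z\in[\underline z,\bar z]$, and set $\ell=r^*(z)-R(0)$. We claim that
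$$\ell\le(P-R(0))\,e^{-G(z)}.\tag{10}$$
This is clear if $\ell\le0$, so assume $\ell>0$. Since $r^*$ is nondecreasing and $r\le R(0)$, we have $[z,\bar z]\subseteq S_\ell$. Let $y\le z$ be the least point with $[y,\bar z]\subseteq S_\ell$. Either $y=\underline z$ or $f(y)=0$, and in both cases the right side of (8) is at most zero. By (7),
$$G^*(y)-G(y)=(\mu^*-\mu)((y,\bar z])\ge(\mu^*-\mu)(S_\ell)\ge0.$$
Using $r(y)\ge R(0)e^{-G(y)}$, we get
$$\ell\le d(y)\le(P-R(0))e^{-G(y)}\le(P-R(0))e^{-G(z)},$$
which is (10). Since $\ell=Pe^{-G^*(z)}-R(0)$, it rearranges to
$$1-e^{-G^*(z)}\ge\Big(1-\frac{R(0)}{P}\Big)\big(1-e^{-G(z)}\big).\tag{11}$$

Setting $P=e^sR(0)$ in (9) and (11) proves the first statement. If instead $\lambda^*\ge\lambda+s$, then (9) gives $P\ge e^sR(0)$, and (11) again yields (5). □

The last statement of the theorem requires no knowledge of the agents. Suppose a designer sets her single prize so that she receives $\lambda+3$ answers on average. For every quality bar, her chance of clearing it is then at least 95% of that of any ordinal mechanism with participation at most $\lambda$.

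The next result shows that the extra participation cannot be dispensed with.

**Proposition 5.1** (Tightness). *For all $s,\epsilon,H>0$ there are a Poisson population in the endogenous effort model, an equilibrium of a rank-order contest, and a quality $z$ with $G(z)\ge H$, such that the following hold. Some winner-take-all equilibrium has $\lambda^*=\lambda+s$, and every winner-take-all equilibrium with $\lambda^*\le\lambda+s$ has $G^*(z)\le s+\epsilon$.*

*Proof.* Choose $\gamma\in(0,1/4)$ with $\ln\frac{1+\gamma}{1-\gamma}\le\epsilon$, a large integer $j$, and $T=12e^s(s+1)$. Let
$$c(e)=2e,\qquad q(a,e)=2(1+a)e+T(a-1/4)^+.$$
A unit of quality above $q(a,0)$ costs $1/(1+a)$, so (SC) holds. There is a mass $2j$ of *regulars*, with abilities uniform on $[0,\gamma]$ and entry cost $e^{-2j}$. There is a mass $s+1$ of *experts*, with abilities uniform on $[1/2,1]$ and entry cost $1$. Every expert's contribution beats every regular's.

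Let $\mathcal M$ pay $1$ to each of the top $j$ ranks, so that $R(u)=\Pr[\mathrm{Poisson}(u)<j]$. Let the experts stay out, which is optimal because no reward exceeds $1$. For $u\in[0,2j]$, let the regular of ability $a(u)=\gamma(1-u/(2j))$ produce the quality
$$\int_u^{2j}(1+a(v))\,|R'(v)|\,\mathrm dv.\tag{12}$$
This is at most $1+\gamma$, so it is feasible. Her payoff from imitating standing $v$ has a derivative in $v$ with the sign of $a(v)-a(u)$, so $v=u$ is optimal. Entry is optimal because $R(2j)\ge e^{-2j}$. This is therefore an equilibrium with $\lambda=2j$. Take $z=1-\gamma$. Since $R(j/2)-R(2j)\to1$, we have $G(z)\ge j/2\ge H$ for large $j$.

Under $\mathcal W(e^s)$, let the ablest mass $s$ of experts enter with zero effort, and let the regulars follow (12) with $e^{-v}$ in place of $R(v)$. An expert's marginal reward per unit of quality is at most $2e^s(s+1)/T<1/2$, which is below her marginal cost. The experts who stay out would just break even. So this is an equilibrium, with participation $\lambda+s$.

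Now take any winner-take-all equilibrium with participation at most $\lambda+s$. Comparing it with the one just constructed, Theorem 4.1 shows that the mass $x$ of experts who enter is at most $s$. Some experts stay out, so $Pe^{-x}\le1$. A regular of standing $x+u$ thus earns at most $e^{-u}$. Exceeding $z$ costs her at least $(1-\gamma)/(1+\gamma)$, which requires $u\le\epsilon$. Hence $G^*(z)\le s+\epsilon$. □

Letting $H\to\infty$ and $\epsilon\to0$ shows that neither the factor $1-e^{-s}$ in Theorem 5.1 nor the cap $s$ in Theorem 4.3 can be raised. It also shows that Theorem 4.2 can fail without a common entry cost.

For a fixed population, the argument of Theorem 5.1 gives a weaker, additive guarantee.

**Proposition 5.2** (Fixed population). *Consider a fixed population with general types and an equilibrium of an ordinal mechanism with $\lambda<n$. For $s>0$, every equilibrium of $\mathcal W(e^sR(0))$ satisfies*
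$$\lambda^*\le\frac{n}{n-\lambda}\,\lambda+\frac{n}{n-1}\,s,\qquad w(G^*(z))\le w(G(z))+e^{-s}\quad\text{for all }z.$$

*Proof.* Costs are positive, so $\lambda^*<n$ and $r^*>0$. For $f=\ln r^*-\ln r$, Lemma 3.1 now gives
$$\mathrm df\ge\frac{n-1}{n}\mu^*-\frac{n-1}{n-\lambda}\mu.$$
Integrating over $S_0$ as in (8) yields $\mu^*(S_0)\le\frac n{n-\lambda}\mu(S_0)+\frac n{n-1}s$. By (6), the complement of $S_0$ has no more mass under $\mu^*$ than under $\mu$. This proves the first bound.

For the second, it suffices to show that $\ell=r^*(z)-R(0)$ is at most $Pw(G(z))$. If $\ell>0$, then (7) gives $\mu^*(S_\ell)\ge\mu(S_\ell)\ge G(z)$. So a mass of at least $G(z)$ earns at least $\ell$ under $\mathcal W(P)$, which implies $Pw(G(z))\ge\ell$. □

## 6 Discussion

When points are free and the number of contributions matters, a designer wants rewards to fall as steeply as possible from strong contributors to weak ones. Winner-take-all gives the steepest relative decline available to an ordinal mechanism. Our results show how far this advantage survives the equilibrium responses of entry and effort. We close with three remarks on the model.

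*Fees and ratings.* The floor of zero on rewards is a normalization. If rewards may be as low as $-\phi$, adding $\phi$ to all rewards and costs returns us to our model. The dominating mechanism is then $\mathcal M_B(P-\phi,-\phi)$, a best contribution mechanism with an entry fee. The rating option of [8], with a given reward $p_R$ and cost $c_R\le p_R$, is worth $(p_R-c_R)(1-w(\lambda))$. This depends only on participation and can be added to the entry cost, so all our comparisons at equal participation continue to hold.

*Noise.* In §3.3 of [8], the ranking is correct with probability $\beta$ and random otherwise. With $m$ contributions, a rank-order contest then pays true rank $j$ the expected reward $\beta p_j+(1-\beta)\frac1m\sum_{i\le m}p_i$. This is an ordinal mechanism. Under the assumptions of Theorem 4.2, such noise therefore cannot improve on accurately judged winner-take-all contests. The noise that helps in §4 of [8] perturbs the qualities themselves. It makes rewards respond to the *size* of quality differences, which a ranking does not reveal.

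*Limits.* We have considered symmetric equilibria of one-shot mechanisms that are open to all agents and satisfy (O1) and (O2). We do not know whether a guarantee like Theorem 5.1 holds when the judge's errors depend on quality differences and cannot be removed.

## References

[1] G. Azmat and M. Möller. The distribution of talent across contests. *Economic Journal*, 2018.

[2] S. Berry, A. Gandhi, and P. Haile. Connected substitutes and invertibility of demand. *Econometrica*, 2013.

[3] J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review*, 1996.

[4] S. Chawla, J. Hartline, and B. Sivan. Optimal crowdsourcing contests. arXiv:1111.2893, 2011.

[5] P. Dasgupta and E. Maskin. The existence of equilibrium in discontinuous economic games, I: Theory. *Review of Economic Studies*, 1986.

[6] X. Deng, N. Li, W. Li, and Q. Qi. Optimal prize design in parallel rank-order contests. arXiv:2505.08342, 2025.

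[7] K. Fan. A minimax inequality and applications. In *Inequalities III*, Academic Press, 1972.

[8] A. Ghosh and P. Hummel. Implementing optimal outcomes in social computing: A game-theoretic approach. arXiv:1202.3480, 2012.

[9] A. Ghosh and R. Kleinberg. Behavioral mechanism design: Optimal contests for simple agents. arXiv:1406.1790, 2014.

[10] A. Ghosh and P. McAfee. Crowdsourcing with endogenous entry. arXiv:1202.4997, 2012.

[11] J. Hofbauer and W. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 2009.

[12] B. Moldovanu and A. Sela. The optimal allocation of prizes in contests. *American Economic Review*, 2001.

[13] J. Morgan, D. Sisak, and F. Várdy. The ponds dilemma. *Economic Journal*, 2018.

[14] R. Myerson. Population uncertainty and Poisson games. *International Journal of Game Theory*, 1998.

[15] W. Olszewski and R. Siegel. Performance-maximizing large contests. *Theoretical Economics*, 2020.

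[16] F. Sun, Y. Sun, C. Yan, and L. Jin. Restricting entries to all-pay contests. arXiv:2205.08104, 2022.

## A Equilibria of Winner-Take-All Contests

We prove Lemmas 3.2 and 3.3 for general types. Let $\bar\kappa=\max\kappa$.

**Existence.** We use Fan's minimax inequality [7]. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose $\Phi:X\times X\to\mathbb R$ is lower semicontinuous in its first argument, quasiconcave in its second, and satisfies $\Phi(x,x)\le0$ for all $x$. Then some $x$ has $\Phi(x,y)\le0$ for all $y$. As in [5], the discontinuities caused by ties are harmless because they cancel in the total payoff.

Represent a strategy by a measure $\sigma$ on pairs of a type and an action, with type marginal $nF$. These measures form a convex set that is compact and metrizable in the weak topology. The participation $\lambda_\sigma$ and the total cost $K(\sigma)$ are continuous in $\sigma$. If everyone follows $\sigma$ in $\mathcal W(P)$, the total payoff is
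$$J(\sigma,P)=P\int_0^{\lambda_\sigma}w(u)\,\mathrm du-K(\sigma),$$
which is continuous. The total payoff from deviating to $\tau$, if all ties are lost, is
$$L(\tau,\sigma,P)=P\int w(G_\sigma(z-))\,\mu_\tau(\mathrm dz)-K(\tau).$$
The mass $G_\sigma(z-)=\mu_\sigma([z,\infty))$ is upper semicontinuous in $\sigma$. So $L$ is lower semicontinuous in $(\sigma,P)$ by Fatou's lemma. It is affine in $\tau$, and $L(\sigma,\sigma,P)\le J(\sigma,P)$.

As in the proof of Lemma 3.1, almost every type has the same supremum payoff whether she wins or loses all ties. When she loses them, her payoff is lower semicontinuous in effort. The supremum can thus be taken over rational efforts, and approached by a measurable choice. It follows that $\sup_\tau L(\tau,\sigma,P)\ge J(\sigma,P)$, with equality exactly when $\sigma$ is an equilibrium.

Given $\lambda\in[0,n)$, choose $\bar P$ with $\bar Pw(\lambda)>\bar\kappa$. Apply Fan's inequality to pairs $(\sigma,P)$ with $P\in[0,\bar P]$ and the function
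$$\Phi\big((\sigma,P),(\tau,P')\big)=\big[L(\tau,\sigma,P)-J(\sigma,P)\big]+(P'-P)(\lambda-\lambda_\sigma).$$
The first term has a nonnegative supremum over $\tau$, and the second has a nonnegative supremum over $P'$. At the point given by Fan's inequality both suprema are therefore zero. So $\sigma$ is an equilibrium of $\mathcal W(P)$.

If $\lambda_\sigma>\lambda$, then $P=0$ and nobody contributes, a contradiction. If $\lambda_\sigma<\lambda$, then $P=\bar P$ and everybody contributes, again a contradiction. Thus $\lambda_\sigma=\lambda$. The same argument with $P$ held fixed gives an equilibrium for every prize. □

**Uniqueness.** This is a monotonicity argument of the kind used for stable games [11]. The case $P=0$ is trivial. For $P>0$, take two equilibria of $\mathcal W(P)$, one marked with stars, and let $D=G-G^*$. Then $D$ is continuous, $\mathrm dD=\mu^*-\mu$, and $r^*-r=P\psi D$, where
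$$\psi(z)=\int_0^1\big|w'\big(tG(z)+(1-t)G^*(z)\big)\big|\,\mathrm dt.$$
If the population is Poisson or $n\ge3$, then $|w'|$ is strictly decreasing. So $\psi$ is nondecreasing, and it is constant on an interval only if both $G$ and $G^*$ are. Integrating (6) over types, and then integrating by parts, gives
$$0\le\int\psi D\,\mathrm dD=-\tfrac12\psi(\underline z)D(\underline z)^2-\tfrac12\int D^2\,\mathrm d\psi.$$
Hence $\psi$, and with it $D$, is constant on every interval where $D\ne0$. Since $D$ is continuous and $D(\bar z)=0$, it vanishes everywhere. This completes the proof of Lemma 3.2. □

**Large prizes.** Let $\bar G(z)$ be the mass of types with $q(\theta,1)>z$. In any equilibrium of $\mathcal W(P)$ we have $G^*\le\bar G$. Put $\ell=Pw(G^*(z))-\bar\kappa$. If $\ell>0$, each type counted by $\bar G(z)$ can secure a payoff of at least $\ell$. All such types then contribute and earn at least $\ell$, so $Pw(\bar G(z))\ge\ell$. This inequality is trivial if $\ell\le0$. Therefore
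$$w(\bar G(z))\le w(G^*(z))\le w(\bar G(z))+\bar\kappa/P.$$
Since $w$ is continuous and strictly decreasing on $[0,n]$, it follows that $G^*\to\bar G$ uniformly as $P\to\infty$. The participation thus converges to $n$, and the distribution of qualities converges weakly to that of $q(\theta,1)$. Continuity of $V$ and its growth bound give Lemma 3.3. □
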